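\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\textbf{The Price of Reputational Algorithm Aversion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Workers who are paid their expected skill may override an algorithm in order to look able. This paper asks how much of the loss a firm can avoid if it can commit to any procedure, but cannot pay bonuses or hide the algorithm's signal, the decision or the outcome. Skill is privately known, ranges from 0 to 1 and has mean $p\le 1/2$. Up to a factor that depends only on the distribution of skill, the worker is worth as much as the best decision rule that reveals no more about his skill than a truthful forecasting test could. Sharper results hold as the algorithm becomes accurate, given finitely many outcomes, conditionally independent signals and regularity conditions. A firm that consults the worker before showing him the algorithm then brings its loss within a factor $1+o(1)$ of the first-best, and keeps at least a share $p-o(1)$ of his first-best value. For binary forecasts with Gaussian private signals and an algorithm that is equally accurate in all cases, the best limiting share is exactly $p$. It is zero if the worker has the last word.
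\end{abstract}

\section{Introduction}

Firms often pair an algorithm with a worker who is meant to catch its mistakes. The results can be disappointing. People discount algorithmic advice (Dietvorst et al., 2015), and professionals with access to an algorithm can do worse than the algorithm alone (Agarwal et al., 2023; Angelova et al., 2023).

Weitzner (2024) gives a rational explanation. If only skilled workers ought to override the algorithm, then an override is a claim to skill, and unskilled workers will make that claim too. In a binary model he proves that efficient use of the algorithm is not an equilibrium. He then considers several remedies and finds each ineffective or impractical. This leaves open whether the loss belongs to one particular game or whether no organization can avoid it. The answer determines how much a worker is worth as algorithms improve.

In this paper, I study all procedures to which a firm could commit, while keeping the constraints that Weitzner regards as realistic. Pay is set by reputation, and the algorithm's signal, the decision and the outcome are public. The firm may take the worker's opinion in confidence, act on it at random, and publish a grade afterwards.

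To illustrate, normalize the lowest wage to 0 and the highest to 1, and let $p$ be the average. Suppose only the best workers are ever confident enough to overrule the algorithm. An override then earns a wage of 1 even when it fails, so everyone would request one. Now let the firm grant requests with probability $x$ and give a poor grade when it refuses. No grade can push the wage below 0, so a request is still worth at least $x$. This suggests that at most a share $p$ of requests can be granted. The calculation is incomplete in two ways. Grades are worth only what the market infers from them, so the firm cannot hand them out like money. The firm could also let some unskilled workers override, which would make overrides less impressive. The analysis accounts for both.

Formally, I allow any finite set of decisions, any information structure, and any distribution of privately known skill with $p\le1/2$ that is independent of the algorithm and the outcome. I first ask which wage schedules grades can produce. This leads to a characterization of what the firm can achieve (Proposition~\ref{p:budget}). A decision rule has an \emph{exposure}, the variance of the reputation it would create. A truthful forecasting test supplies a \emph{budget}, the covariance between its suitably scaled score and skill. Every implementable rule has exposure within some budget. Conversely, every rule within a budget can be implemented with a probability that depends only on the distribution of skill. Hence, up to a constant factor, only the amount that decisions reveal about skill matters.

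I next let the algorithm become accurate. Here I assume finitely many outcomes, each with one best decision, and conditionally independent signals. Workers are never certain, and abler workers are better informed. If the worker reports before seeing the algorithm, the ratio of the firm's loss to the first-best loss tends to one, and in the limit the firm keeps at least a share $p$ of the worker's first-best value. If his beliefs are bounded away from zero, it eventually attains the first-best exactly (Proposition~\ref{p:accurate}).

I then solve the limiting problem for symmetric binary forecasts in which near-certainty is confined to the ablest workers (Proposition~\ref{p:limit}). With Gaussian private signals and an algorithm that is equally accurate in all cases, the best share is exactly $p$, whether the worker reports before or after seeing the algorithm. If he sees it and then makes the decision himself, the share is zero under every grading policy (Proposition~\ref{p:gauss}). With two skill levels, the fraction of human value that can be saved in this setting is thus the fraction of workers who are skilled.

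The model belongs to the literature on career concerns and reputational cheap talk (Holmstr\"om, 1999; Scharfstein and Stein, 1990; Ottaviani and S{\o}rensen, 2006). That experts who know their ability contradict public information goes back to Prendergast and Stole (1996), Avery and Chevalier (1999) and Levy (2004). Remedies studied earlier include hiding the action (Prat, 2005), restricting the agent's choices (Rappoport, 2022), and combining pay with reports to the market (Wolitzky, 2012). The closest is in Lukyanov et al.\ (2025), where a confidential veto lowers the cost of paying an adviser who does not know her own ability. I allow no payments and optimize over all procedures. Deb et al.\ (2018) and H\"orner and Onuchic (2026) study how to identify a good forecaster, whereas the aim here is a good decision.

Finally, I borrow two ideas. Offsetting an expert's stake in a decision and then adding a proper scoring rule is Boutilier's (2012) method, carried out there with money. Treating the profile of expected reputations as the object of design follows Doval and Smolin (2024), who build on Rayo and Segal (2010) and describe the feasible profiles by completely positive matrices. I show that a moment condition and a uniform bound suffice for feasibility, which allows grades to take the place of money.

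\section{Model Setup}

A firm chooses a decision $d$ from a finite set with at least two elements. It suffers a bounded loss $\ell(d,\omega)\ge0$, where $\omega$ is an uncertain outcome. It has an algorithm, which produces a signal $a$, and a worker. The worker privately knows his type $t$, which consists of his skill $\theta$ and his information about $\omega$.

\subsection{Information Structure}

The variables $(t,a,\omega)$ take values in standard Borel spaces. Their joint distribution is arbitrary, except that $\theta$ is independent of $(a,\omega)$. Skill lies in $[0,1]$ and both endpoints are in its support. Write
\[
p=\E\theta,\qquad q=1-p,\qquad \xi=\theta-p,\qquad \sigma^2=\Var\theta,\qquad \rho=\sigma^2/q^2 .
\]
I assume $p\le1/2$ throughout. Hence $|\xi|\le q$, $0<\rho\le1$ and $\rho q\le p$. In Weitzner (2024), $\theta$ is 0 or 1 with equal probability, so $\rho=1$. His outcome is binary, and the two skill levels and the algorithm have accuracies $v_L<\alpha<v_H$.

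Let $d_0(a)$ be an optimal decision given $a$ alone, and $L^A$ its expected loss. An \emph{override} is a decision $d\ne d_0(a)$. The \emph{first-best} rule is optimal given $(t,a)$, with ties resolved in favor of $d_0(a)$. Its expected loss is $L^{FB}$. The \emph{value} of a decision rule is $L^A$ minus its expected loss, and $V^{FB}=L^A-L^{FB}$.

\subsection{Worker's Objective and Equilibrium Concept}

The firm commits to a \emph{protocol}. The worker reports a type in confidence. A decision rule draws $d$ given the report and $a$. Once $\omega$ is realized, a grading rule draws a public grade $y$ given the report and $(a,d,\omega)$. The market then pays
\[
\mu=\E[\theta\mid a,d,\omega,y],
\]
computed under truthful reporting. Records of probability zero may be assigned any wage in $[0,1]$. The worker maximizes his expected wage. The protocol's \emph{profile} $R(t,a,\omega)$ is the expected wage from reporting $t$, given $(a,\omega)$.

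There are two timings. Under \emph{algorithm-first} timing, which is Weitzner's, the worker sees $a$ before he reports. Under \emph{worker-first} timing he does not.

\begin{definition}
A bounded score $S(t,a,\omega)$ is truthful if, for almost every realization of the worker's information, reporting his own type maximizes his expected score. A protocol is incentive compatible if its profile is truthful.
\end{definition}

By the revelation principle (Myerson, 1982), these protocols cover every equilibrium of every game of costless messages, because the firm can play the worker's strategy for him and publish whatever the market would have seen. Let $V^*$ be the supremum of the value over incentive compatible protocols, and let $L^*=L^A-V^*$. A score that is truthful under algorithm-first timing is also truthful under worker-first timing, so $V^*$ is weakly higher under the latter.

I write $\E[Z;F]$ for $\E[Z\mathbf 1_F]$.

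\section{Benchmark: No Overrides}

I begin with a firm that always follows the algorithm and uses the report only to grade the worker. The first part of the next result is a familiar consequence of Bayes' rule. The second is a converse up to constants.

\begin{prop}\label{p:grades}
Fix $(a,\omega)$ and condition all expectations on it.
\begin{enumerate}
\item[(i)] In any protocol, $g=R-p$ satisfies $\E g=0$, $|g|\le q$ and $\E g^2\le\E[g\xi]=\Var\mu$.
\item[(ii)] Suppose the firm never overrides. If a function $g(t)$ satisfies
\begin{equation}\label{e:feas}
\E g=0,\qquad |g|\le\frac{\rho^2q}{14},\qquad \E g^2\le\frac{\rho^2}{7}\,\E[g\xi],
\end{equation}
then some grading rule has profile $p+g$.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), note that $g=\E[\mu-p\mid t]$. This gives the first two claims and, by Jensen's inequality, $\E g^2\le\Var\mu$. Also $\E[g\xi]=\E[(\mu-p)\xi]=\Var\mu$.

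For (ii), let $P$ be the distribution of $t$ and set
\[
w=\frac{2\rho}{5},\qquad \phi=\frac{10g}{9w},\qquad \chi=\frac{\phi-w\xi}{\sigma^2}.
\]
Then $\E\phi=\E\chi=0$ and $|\phi|\le\rho q/5$. It follows that $|\chi(\tau)\xi(t)|\le3/5\le1-w$ for all types $\tau$ and $t$. Therefore
\[
K(d\tau\mid t)=w\,\delta_t(d\tau)+\bigl(1-w+\chi(\tau)\xi(t)\bigr)P(d\tau)
\]
is a probability distribution over grades $\tau$, where $\delta_t$ is the point mass at $t$. Under truthful reporting the grade has distribution $P$, and for every measurable set $F$,
\[
\E[\xi(t);\tau\in F]=\int_F(w\xi+\sigma^2\chi)\,dP=\int_F\phi\,dP .
\]
So grade $\tau$ earns $p+\phi(\tau)\in[0,1]$, and report $t$ earns $p+w\phi(t)+\xi(t)\E[\chi\phi]$ on average. Define
\[
e=-\frac9{10}\E[\chi\phi]=\frac{1}{\sigma^2}\Bigl(\E[g\xi]-\frac{10}{9w^2}\E g^2\Bigr).
\]
Since $10/(9w^2)<7/\rho^2$, we have $e\ge0$. Also $e\le\sup|g|/\sigma\le\rho^{3/2}/14<1/10$.

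The firm now holds a public lottery. It grades by $K$ with probability $9/10$, publishes the reported skill with probability $e$, and otherwise publishes nothing. Report $t$ earns $p+(g(t)-e\xi(t))+e\xi(t)=p+g(t)$.
\end{proof}

Intuitively, the firm can attach small rewards to reports in any pattern it likes, provided that the rewards favor abler workers by enough on average.

\section{Algorithm}

I now let the report affect the decision. Two quantities govern how far the firm can go.

\begin{definition}
The exposure of a decision rule is
\[
X(a,\omega)=\Var\bigl(\E[\theta\mid a,d,\omega]\bigm| a,\omega\bigr).
\]
A function $B(a,\omega)$ is a budget if there is a truthful score $S$ with $|S|\le q$ such that, almost surely,
\[
\E[S\mid a,\omega]=0,\qquad \E[S^2\mid a,\omega]\le\E[S\xi\mid a,\omega]=B(a,\omega).
\]
Let $\bar V$ be the supremum of the value over decision rules with $X\le B$ almost surely for some budget $B$.
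\end{definition}

The problem defining $\bar V$ involves no grades. It is convex in the rule and the score, since $X=\sum_d\E[\xi x_d\mid a,\omega]^2/\E[x_d\mid a,\omega]$, where $x_d(t,a)$ is the probability of decision $d$.\footnote{With two skill levels, zero exposure means that the decision is independent of skill given $(a,\omega)$. This is a form of the equalized odds condition of Hardt et al.\ (2016). See also Strack and Yang (2024).}

\begin{prop}[Reputation Budget]\label{p:budget}
Under either timing, the decision rule of an incentive compatible protocol has exposure within some budget. Conversely, if a rule has exposure within some budget, then an incentive compatible protocol follows it with probability $\rho^2/(56+\rho^2)$ and follows the algorithm otherwise. Consequently,
\[
\frac{\rho^2}{57}\,\bar V\le V^*\le\bar V .
\]
\end{prop}

\begin{proof}
Take an incentive compatible protocol. By Proposition~\ref{p:grades}(i), the truthful score $R-p$ makes $\Var(\mu\mid a,\omega)$ a budget. This budget is at least $X$, because $\E[\theta\mid a,d,\omega]=\E[\mu\mid a,d,\omega]$.

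Conversely, take a rule with $X\le B$, and let $S$ be the score behind $B$. Condition on $(a,\omega)$. If the rule is used without grades, its profile is some $p+f$ with $\E f=0$, $|f|\le q$ and $\E f^2\le\E[f\xi]=X$. Put $\lambda=\rho^2/56$ and $g=\lambda(3S-f)$. Then $\E g=0$ and
\[
|g|\le4\lambda q,\qquad \E[g\xi]=\lambda(3B-X)\ge2\lambda B,\qquad \E g^2\le16\lambda^2B=\frac{\rho^2}{7}\,2\lambda B .
\]
So $g$ satisfies \eqref{e:feas}. After the report, the firm holds a public lottery. With probability $\lambda/(1+\lambda)$ it uses the rule without grades. Otherwise it follows the algorithm and grades with profile $p+g$. The overall profile is
\[
p+\frac{\lambda f+g}{1+\lambda}=p+\frac{3\lambda}{1+\lambda}\,S,
\]
which is truthful.
\end{proof}

Intuitively, the firm uses the occasions on which it ignores the worker to cancel the reputational effect of the occasions on which it listens. What remains is a forecasting test, on which he has no reason to lie.

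The budget can be very tight. Take Weitzner's model with $\alpha$ fixed, $v_H=\alpha+\Delta$, $v_L=\alpha-2\Delta$ and $\Delta\to0$. Then $V^{FB}=\Delta/2$, but $V^*$ is of order $\Delta^3$ under either timing.\footnote{The low-skill worker can claim high skill and report his own signal $s$. So a truthful score has $\E[S\xi]\le O(\Delta)(\E S^2)^{1/2}$, and every budget has $\E B=O(\Delta^2)$. Let $N_H$ and $N_L$ be the two override probabilities. A high-skill override gains at most $\Delta/\Pr(s\ne a\mid\theta=1)$, and a low-skill override loses at least $2\Delta/\Pr(s\ne a\mid\theta=0)$. For small $\Delta$, positive value therefore requires $N_L\le2N_H/3$. Then $\E X\ge(N_H/2)(3/5-1/2)^2$, so the value is $O(\Delta N_H)=O(\Delta^3)$. Conversely, the score $(1-\alpha)\Delta\,(\mathbf 1\{s=\omega\}-\Pr(s=\omega))/\Pr(a\mid\omega)$ is truthful and gives a budget of order $\Delta^2$. Using the first-best with probability a small multiple of $\Delta^2$ stays within it.} Hence no fixed share of the worker's value can be guaranteed for all workers and algorithms. I next show that a share can be guaranteed when the workers are held fixed and the algorithm improves.

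\begin{assumption}\label{a:reg}
There are finitely many outcomes. Each has positive probability and a unique best decision, whose loss is zero. The type $t$ and the signal $a$ are independent given $\omega$. For every $\omega$, the belief $b_t(\omega)=\Pr(\omega\mid t)$ is positive and
\[
\Cov\bigl(\theta,\;b_t(\omega)\log b_t(\omega)\bigr)>0 .
\]
\end{assumption}

The last condition says that abler workers are better informed. Since $b\log b$ is strictly convex, it holds whenever higher skill produces a strict mean-preserving spread of the belief in each outcome. Weitzner's model satisfies the assumption.

\begin{lemma}\label{l:score}
Under Assumption~\ref{a:reg} there is a score $S(t,\omega)$, truthful under worker-first timing and not depending on the algorithm, with $\E[S\mid\omega]=0$ and $\E[S\xi\mid\omega]>0$ for every $\omega$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

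The next lemma removes the constant in Proposition~\ref{p:budget} when overrides are rare. Consider a decision rule together with grades to be issued after overrides. Given report $t$ and outcome $\omega$, define
\[
k(t,\omega)=\Pr(\text{override}),\qquad r(t,\omega)=\E[\mu;\text{override}].
\]
Under worker-first timing, these average over $a$, and I set $\varepsilon_\omega=1$. Under algorithm-first timing, fix a signal $a$ that has positive probability in every outcome, condition on it, and set $\varepsilon_\omega=\min_{\omega'}\Pr(a\mid\omega')/\Pr(a\mid\omega)$.

\begin{lemma}\label{l:insure}
Suppose Assumption~\ref{a:reg} holds. For each $\eta\in(0,p)$ there is $\delta>0$, depending only on $\eta$ and the distribution of $(t,\omega)$, with the following property. If for all $t$ and $\omega$
\begin{equation}\label{e:insure}
r\le p-\eta,\qquad k-r\le q-\eta,\qquad \E[k\mid\omega]\le\delta^2\varepsilon_\omega,
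\end{equation}
then an incentive compatible protocol follows the rule with probability $1-\eta$ and follows the algorithm otherwise.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

The first two inequalities say that some wage strictly between 0 and 1, paid when there is no override, brings the worker's expected wage back to $p$. The third ensures that there are enough other workers with whom to pool him.

\begin{prop}[Accurate Algorithms]\label{p:accurate}
Fix the loss function and the distribution of $(t,\omega)$. Take any sequence of algorithms satisfying Assumption~\ref{a:reg} with $L^A\to0$. Under worker-first timing:
\begin{enumerate}
\item[(i)] $L^*\le(1+o(1))\,L^{FB}$;
\item[(ii)] $V^*\ge(p-o(1))\,V^{FB}$;
\item[(iii)] if the beliefs $b_t(\omega)$ are bounded away from zero, then an incentive compatible protocol attains the first-best once $L^A$ is small enough.
\end{enumerate}
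\end{prop}

\begin{proof}
Let $\pi$ be the smallest prior probability of an outcome and $c$ the smallest positive loss. Given $t$, the expected loss of $d_0$ is $\sum_\omega b_t(\omega)\E[\ell(d_0,\omega)\mid\omega]\le L^A/\pi$, and that of the first-best is no larger. The losses of two distinct decisions sum to at least $c$ in every outcome. So under the first-best,
\begin{equation}\label{e:rare}
\Pr(\text{override}\mid t)\le\frac{2L^A}{c\pi}.
\end{equation}

Fix $\eta\in(0,p)$ and let $T_\eta$ be the set of types with $\min_\omega b_t(\omega)\ge\eta$. Use the first-best for types in $T_\eta$. For the others, use it with probability $p-\eta$ and otherwise follow the algorithm. By \eqref{e:rare}, $k\to0$ uniformly on $T_\eta$ and $\E[k\mid\omega]\to0$. Eventually $k\le p-\eta\le q-\eta$ for all types, so Lemma~\ref{l:insure} applies. Each type's contribution to $V^{FB}$ lies between 0 and $L^A/\pi$. Hence, eventually,
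\[
V^*\ge(1-\eta)(p-\eta)V^{FB},\qquad L^*-L^{FB}\le\Bigl(\eta+\frac{\Pr(t\notin T_\eta)}{\pi}\Bigr)L^A .
\]
Letting $\eta\to0$ gives (ii) and shows that $L^*-L^{FB}=o(L^A)$.

Choose $\eta_0$ with $\Pr(T_{\eta_0})>0$. A type in $T_{\eta_0}$ has $b_t(\omega)\ge\eta_0\Pr(\omega)$, so every function of $a$ gives him an expected loss of at least $\eta_0L^A$. Thus $L^{FB}\ge\eta_0\Pr(T_{\eta_0})L^A$, and (i) follows.

For (iii), let all types lie in $T_{\eta_0}$. Bayes' rule gives $\Pr(\omega\mid a,t)\le\Pr(\omega\mid a)/(\eta_0\pi)$. Let $C$ be the set of signals with $\E[\ell(d_0,\omega)\mid a]<c\eta_0\pi/2$. On $C$, every type expects $d_0$ to lose less than $c/2$, so the first-best never overrides. By Markov's inequality, $\Pr(a\notin C\mid\omega)\le\delta$ for some $\delta\to0$. Without grades, the profile of the first-best, averaged over $a$, is therefore $p+f(t,\omega)$ with $|f|\le\delta$ and $\E[f\mid\omega]=0$. With $S$ from Lemma~\ref{l:score}, put
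\[
g=\frac{\sqrt\delta\,S-f}{\Pr(C\mid\omega)}.
\]
Given $\omega$, we have $\sup|g|=O(\sqrt\delta)$ and $\E g^2=O(\delta)$, while $\E[g\xi]$ is at least a positive multiple of $\sqrt\delta$ for small $\delta$. So \eqref{e:feas} eventually holds. Grading with profile $p+g$ whenever $a\in C$ makes the averaged profile $p+\sqrt\delta\,S$, which is truthful.
\end{proof}

Intuitively, an accurate algorithm leaves many cases in which the worker's opinion is not needed. As long as he cannot tell which cases these are, they can be used to test him.

\section{Labor Market Implications}

A firm deciding whether to keep a worker compares his cost with $V^*$. In this section I find the exact asymptotic size of $V^*$ for binary forecasts, and show that the share $p$ in Proposition~\ref{p:accurate} cannot be improved.

Let $\omega\in\{0,1\}$ be uniform and $\ell=\mathbf 1\{d\ne\omega\}$. The worker's type is $(\theta,v,s)$, where his signal $s$ equals $\omega$ with probability $v\in(1/2,1)$ in either outcome. The algorithm reports a recommendation $a$ and a confidence $\alpha\in[1/2,1)$, and $a=\omega$ with probability $\alpha$ in either outcome. The variables $(\theta,v)$, $\alpha$ and $\omega$ are independent, and the two signals are independent given them. This is Weitzner's model with accuracies that may vary from case to case. Here $L^A=\E[1-\alpha]$ and $V^{FB}=\E(v-\alpha)^+$.

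\begin{assumption}\label{a:tail}
Near-certainty is possible and is confined to the ablest workers. That is, $\Pr(1-v<\epsilon)>0$ for all $\epsilon>0$, and for all $M,\delta>0$,
\[
\lim_{\epsilon\to0}\frac{\Pr(\theta<1-\delta,\ 1-v<M\epsilon)}{\Pr(1-v<\epsilon)}=0 .
\]
\end{assumption}

Consider the following problem over functions $x(v,\alpha)\in[0,1]$ and $m(v,\alpha)\in(0,1]$:
\begin{equation}\label{e:prog}
V^\infty=\sup\ \E\Bigl[x\Bigl(v(1-\alpha)-\frac{\alpha(1-v)}{m}\Bigr)\Bigr]
\quad\text{subject to}\quad \E[xm\mid v]\le p\ \text{ for all }v .
\end{equation}
One can read $x$ as the probability that a dissenting expert is followed, and $m$ as his wage if the override fails. Holding that wage down to $m$ takes $1/m-1$ failed overrides by unskilled workers for each of his own. The choice $x=p\mathbf 1\{v>\alpha\}$, $m=1$ is feasible, so $pV^{FB}\le V^\infty\le V^{FB}$.

\begin{prop}\label{p:limit}
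Fix a distribution of $(\theta,v)$ satisfying Assumptions~\ref{a:reg} and~\ref{a:tail}. Under worker-first timing, $V^*/V^\infty\to1$ along every sequence of algorithms with $\E[1-\alpha]\to0$.
\end{prop}

\begin{proof}
Fix $\delta\in(0,p/3)$. There is $\alpha_0<1$ such that every fixed $\alpha>\alpha_0$ satisfies $(1-\alpha)/\alpha\le\min\{\delta,\Pr(\theta\le\delta)\}$ and
\begin{equation}\label{e:tail}
\E\bigl[(v(1-\alpha)-\delta\alpha(1-v))^+;\ \theta<1-\delta\bigr]\le\delta\,\E(v-\alpha)^+ .
\end{equation}
Indeed, with $\epsilon=1-\alpha$, the left side is at most $\epsilon\Pr(\theta<1-\delta,\ 1-v<2\epsilon/\delta)$, and $\E(v-\alpha)^+\ge(\epsilon/2)\Pr(1-v<\epsilon/2)$. So \eqref{e:tail} follows from Assumption~\ref{a:tail}. Along the sequence, $G=\Pr(\alpha\le\alpha_0)\to0$.

\medskip\noindent\emph{Upper bound.} Take an incentive compatible protocol. For given $(\theta,v)$, let $R_+$ and $R_-$ be the expected wages when the reported signal is right and wrong. The worker could reverse his signal, so $(2v-1)(R_+-R_-)\ge0$. Every worker could report $(\theta,v)$ with a coin toss as his signal. This earns $(R_++R_-)/2$ ex ante, while truth-telling earns $p$. Therefore, almost surely,
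\begin{equation}\label{e:wrong}
\E[\mu\mid\theta,v,\ s\ne\omega]=R_-\le p .
\end{equation}

The cases with $\alpha\le\alpha_0$ contribute at most $V_0=\E[(v-\alpha)^+;\alpha\le\alpha_0]$ to the value $V$. Let $\Lambda$ be the odds that the algorithm is wrong given $(t,a,\alpha)$, and let $W=\{d\ne a=\omega,\ \alpha>\alpha_0\}$. Since $d$ is independent of $\omega$ given $(t,a,\alpha)$, the other cases contribute $\E[\Lambda-1;W]$. Put
\[
J=(\theta/\mu-1)\mathbf 1\{0<\mu<1-\delta\}\ge-1 .
\]
The event $W$ is public, so $\E[J;W]=0$. The contribution thus equals $\E[\Lambda-1-(1-\delta)J;W]$, and this integrand is at most $\Lambda-\delta$.

Split $W$ into three parts. Where $s=a$, we have $\Lambda\le(1-\alpha)/\alpha\le\delta$, so the integrand is nonpositive. Where $s\ne a$, we have $\Lambda=v(1-\alpha)/(\alpha(1-v))$, so by \eqref{e:tail} the part with $\theta<1-\delta$ contributes at most $\delta V^{FB}$. Call the remaining part $W'$. On $W'$ we have $\theta\ge1-\delta$, so $\mu>0$ almost surely and
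\[
1+(1-\delta)J\ge1/\mu',\qquad\text{where }\mu'=\min\{1,\ \mu/(1-\delta)^2\}.
\]
Altogether,
\begin{equation}\label{e:upper}
V\le V_0+\E[\Lambda-1/\mu';W']+\delta V^{FB}.
\end{equation}

For $\alpha>\alpha_0$, set $x=\Pr(W'\mid v,\alpha,\ s\ne a=\omega)$ and $m=\E[\mu'\mid v,\alpha,W']$, with $m=1$ if $x=0$. For $\alpha\le\alpha_0$, set $x=\mathbf 1\{v>\alpha\}$ and $m=1$. By Jensen's inequality, the first two terms in \eqref{e:upper} sum to at most the objective of \eqref{e:prog} at $(x,m)$. By \eqref{e:wrong},
\[
\E[\alpha xm;\alpha>\alpha_0\mid v]=\E[\mu';W'\mid v,\ s\ne\omega]\le p/(1-\delta)^2 .
\]
Since $\alpha\ge1-\delta$ when $\alpha>\alpha_0$, dividing $x$ by $(1-\delta)^{-3}+G/p$ makes it feasible. Using $V^{FB}\le V^\infty/p$, we obtain
\[
V^*\le\bigl((1-\delta)^{-3}+G/p+\delta/p\bigr)V^\infty .
\]

\medskip\noindent\emph{Lower bound.} Take a feasible $(x,m)$ with objective at least $(1-\delta)V^\infty$. Set $x=0$ wherever the bracket in \eqref{e:prog} is nonpositive, so that
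\begin{equation}\label{e:small}
x(1-v)/m\le(1-\alpha)/\alpha .
\end{equation}
For each $v$, move $m$ linearly toward 1 until either the constraint binds or $m=1$. Neither step lowers the objective, and afterwards $\E[x(1-m)\mid v]\le q$.

Let $\beta=1-3\delta/p$. Call a worker an \emph{expert} if $\theta\ge1-\delta$ and a \emph{decoy} if $\theta\le\delta$. When $\alpha\le\alpha_0$, use the first-best. When $\alpha>\alpha_0$, an expert with $s\ne a$ overrides with probability $\beta x$. A decoy overrides, whatever his signal, with probability
\[
z(\alpha)=\frac{\E[\beta x(1-v)(1/m-1);\ \theta\ge1-\delta\mid\alpha]}{\Pr(\theta\le\delta)},
\]
which is at most one by \eqref{e:small}. No one else overrides.

If such an override fails, an expert receives his reported $(\theta,v)$ as a grade. A decoy receives a grade drawn from the experts' distribution of $(\theta,v)$, weighted by $x(1-v)(1/m-1)$. Each grade is then held by $1/m-1$ decoys per expert, so its wage is within $\delta$ of $m$. For an expert with $s\ne\omega$, this gives
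\[
r\le\beta p+\delta+G= p-2\delta+G,\qquad k-r\le\beta q+\delta+G\le q-2\delta+G .
\]
For all other pairs $(t,\omega)$ we have $k\le G+O(\E[1-\alpha])$ uniformly, and \eqref{e:small} gives $\E[k\mid\omega]\to0$. So Lemma~\ref{l:insure} eventually applies with $\eta=\delta$.

A decoy's override costs $2\alpha-1\le\alpha$ on average. Hence, at each $\alpha>\alpha_0$, the rule is worth at least $\beta$ times the experts' part of the objective in \eqref{e:prog}. By \eqref{e:tail}, the non-experts' part is at most $\delta V^{FB}$ in total. At $\alpha\le\alpha_0$ the first-best is worth at least the objective. Therefore
\[
V^*\ge(1-\delta)\,\beta\,(1-\delta-\delta/p)\,V^\infty
\]
eventually. Letting $\delta\to0$ in the two bounds completes the proof.
\end{proof}

When $\alpha$ is the same in all cases, as in Weitzner (2024), problem \eqref{e:prog} can be solved for each $v$ separately. Let $\Lambda=v(1-\alpha)/(\alpha(1-v))$ be the odds that a dissenting worker is right. It is best to set $m=\min\{1,p/x\}$, so $x$ maximizes $x\Lambda-\max\{x,x^2/p\}$. Hence $V^\infty=\E[\alpha(1-v)\psi(\Lambda)]$, where
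\begin{equation}\label{e:psi}
\begin{array}{c|cccc}
 & \Lambda\le1 & 1<\Lambda\le2 & 2<\Lambda\le2/p & \Lambda>2/p\\ \hline
x & 0 & p & p\Lambda/2 & 1\\
\psi(\Lambda) & 0 & p(\Lambda-1) & p\Lambda^2/4 & \Lambda-1/p
\end{array}
\end{equation}
A dissenter who is right with probability between $1/2$ and $2/3$ is thus followed with probability $p$. For stronger dissent, the firm finds it worthwhile to let unskilled workers make overrides that it expects to fail. Some algorithm aversion is then part of the asymptotically optimal design.

Say that signals are \emph{Gaussian} if the worker observes a normal variable with mean $(\omega-\frac12)h(\theta)$ and variance one, where $h$ is positive and strictly increasing on $[0,1]$. Say that the worker has the \emph{last word} if, after seeing $a$, he sends a message that determines the decision. The message space and the grading rule are unrestricted, and he may randomize.

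\begin{prop}[The Price of Reputation]\label{p:gauss}
Suppose signals are Gaussian, $\alpha$ is the same in all cases, and $\alpha\to1$. Under either timing,
\[
V^*/V^{FB}\to p .
\]
If the worker has the last word, the supremum of the value over all such games and their equilibria is $o(V^{FB})$.
\end{prop}

\begin{proof}
Lower skill amounts to adding noise to the signal, so Assumption~\ref{a:reg} holds. Given $\theta$ and $\omega=1$, the worker's log-likelihood ratio $u$ is normal with mean $h^2/2$ and variance $h^2$, and $v/(1-v)=e^{|u|}$. As $A\to\infty$,
\[
\log\Pr(|u|>A\mid\theta)=-\frac{A^2}{2h(\theta)^2}+O(A)
\]
uniformly in $\theta$. Comparing $\theta<1-\delta$ with $\theta>1-\delta/2$ gives Assumption~\ref{a:tail}.

Let $Q(A)=\Pr(u>A\mid\omega=1)$. Normal tails give $Q(A+c)/Q(A)\to0$ for every $c>0$. With $A=\log(\alpha/(1-\alpha))$,
\[
V^{FB}=\E[v(1-\alpha)(1-1/\Lambda)^+]\ge\tfrac15(1-\alpha)\,Q\bigl(A+\log\tfrac54\bigr).
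\]
It follows that
\begin{equation}\label{e:thin}
\E[v(1-\alpha);\Lambda>\tfrac32]=(1-\alpha)\,Q\bigl(A+\log\tfrac32\bigr)=o(V^{FB}).
\end{equation}
By \eqref{e:psi}, $p(\Lambda-1)^+\le\psi(\Lambda)\le p(\Lambda-1)^++\Lambda\mathbf 1\{\Lambda>2\}$, so $V^\infty/V^{FB}\to p$. Proposition~\ref{p:limit} now gives the claim under worker-first timing, and hence the upper bound under algorithm-first timing.

For the lower bound under algorithm-first timing, fix $a$ and use the first-best with probability $p-\eta$. When $\omega\ne a$, an override has probability at most $Q(A)$, and $\varepsilon_\omega=1$. When $\omega=a$, it has probability at most $e^{-A}Q(A)$, and $\varepsilon_\omega=e^{-A}$. Since $Q(A)\to0$, Lemma~\ref{l:insure} eventually applies to both values of $a$ and gives $V^*\ge(1-\eta)(p-\eta)V^{FB}$. Now let $\eta\to0$.

Finally, let the worker have the last word. Fix $a$, and let $\Lambda$ again denote any type's odds that the algorithm is wrong. Each message yields an expected wage $U$ if the algorithm is right and $Y$ if it is wrong, and the worker maximizes $U+\Lambda Y$. If types with $\Lambda>\Lambda'$ choose $(U,Y)$ and $(U',Y')$, then
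\[
\Lambda(Y-Y')\ge U'-U\ge\Lambda'(Y-Y'),
\]
so $Y\ge Y'$ and $U\le U'$. Given $\omega=a$, the mean wage is $p$ and $\Pr(\Lambda\le1)\to1$. Thus the messages sent by types with $\Lambda>1$ have $U\le p+o(1)$, uniformly over games and equilibria.

Apply \eqref{e:upper} with $\delta\le1/10$ and $\alpha>\alpha_0$, so that $V_0=0$. Where $\Lambda\le1$ the integrand is nonpositive. Where $\Lambda>1$, condition on the type, the message and $\omega=a$. These determine whether $W'$ occurs, and Jensen's inequality gives
\[
\E[1/\mu']\ge\frac{(1-\delta)^2}{p+o(1)}>\frac32
\]
eventually. The value is therefore at most $\delta V^{FB}$ plus the quantity in \eqref{e:thin}, and $\delta$ can be taken arbitrarily small.
\end{proof}

Intuitively, a worker who beats a very good algorithm usually beats it narrowly, so diluting his overrides costs more than they are worth. Refusing his request at random wastes only a proportion of the gain. This is consistent with Proposition~\ref{p:accurate}(i), because here the worker can correct only a vanishing fraction of the algorithm's errors.

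For hiring, suppose stakes and the worker's cost are scaled so that this cost is a fixed fraction of his first-best value. If the fraction exceeds $p$, no protocol makes him worth employing once the algorithm is accurate enough. If it lies strictly between 0 and $p$, he is worth employing, but only by a firm that denies him the last word.

\section{Model Discussion and Applications}

Weitzner (2024) argues that delaying the algorithm's signal does not help. Combined with confidential reports and grades it can, and parts (i) and (iii) of Proposition~\ref{p:accurate} fail without it. Take his workers, and an algorithm that reveals the outcome with probability $1-\epsilon$ and otherwise announces that its accuracy is $\alpha\in(v_L,v_H)$. Under worker-first timing, the first-best is attainable for small $\epsilon$. Under algorithm-first timing, the uncertain cases form a separate problem, so $L^*/L^{FB}$ does not depend on $\epsilon$. This ratio exceeds one. Otherwise low-skill overrides would vanish along some sequence of protocols, while high-skill dissenters would be followed with probability tending to one. Since $\E[\theta(1-\mu);\text{override}]=\E[(1-\theta)\mu;\text{override}]$, their report would earn nearly 1 in both outcomes. Every worker could make that report, yet the mean wage is $1/2$.

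The protocols require commitment, in particular to refusing advice that the firm believes is correct. They are most plausible where software collects the worker's assessment and applies a fixed rule. As in Weitzner's model, the outcome must be observed whichever decision is taken, and the wage is linear in reputation.

The positive results concern the firm's preferred equilibrium. In the protocols for accurate algorithms, a worker is indifferent about the skill he reports once his belief is given, and uninformative equilibria remain. The upper bounds apply to every equilibrium. I have not tried to optimize the constant 57, and Propositions~\ref{p:accurate}--\ref{p:gauss} give no rate of convergence.

\section{Conclusion}

This paper measures how much of reputational algorithm aversion survives the best organizational response. Up to a factor set by the distribution of skill, a firm can use a worker's judgment to the extent that doing so reveals no more about him than a truthful test could. Under the conditions of Proposition~\ref{p:accurate}, an accurate algorithm lets a firm that asks the worker first approach the first-best loss. When the worker's value comes only from narrowly overruling a confident algorithm, as with Gaussian signals, the firm can keep a share $p$ of that value in the limit and no more.

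\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, N., A. Moehring, P. Rajpurkar and T. Salz, 2023, Combining human expertise with artificial intelligence: Experimental evidence from radiology, NBER working paper.

Angelova, V., W. Dobbie and C. Yang, 2023, Algorithmic recommendations and human discretion, NBER working paper.

Avery, C., and J. Chevalier, 1999, Herding over the career, \emph{Economics Letters} 63.

Basu, A., I. Harris, N. Hjort and M. Jones, 1998, Robust and efficient estimation by minimising a density power divergence, \emph{Biometrika} 85.

Boutilier, C., 2012, Eliciting forecasts from self-interested experts: Scoring rules for decision makers, \emph{Proceedings of AAMAS}.

Deb, R., M. Pai and M. Said, 2018, Evaluating strategic forecasters, \emph{American Economic Review} 108.

Dietvorst, B., J. Simmons and C. Massey, 2015, Algorithm aversion: People erroneously avoid algorithms after seeing them err, \emph{Journal of Experimental Psychology: General} 144.

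Doval, L., and A. Smolin, 2024, Persuasion and welfare, \emph{Journal of Political Economy} 132.

Hardt, M., E. Price and N. Srebro, 2016, Equality of opportunity in supervised learning, \emph{Advances in Neural Information Processing Systems} 29.

Holmstr\"om, B., 1999, Managerial incentive problems: A dynamic perspective, \emph{Review of Economic Studies} 66.

H\"orner, J., and P. Onuchic, 2026, Separating the wheat from the chaff, arXiv:2601.00653.

Levy, G., 2004, Anti-herding and strategic consultation, \emph{European Economic Review} 48.

Lukyanov, G., A. Vlasova and M. Ziskelevich, 2025, Paying for failure in expert advice, arXiv:2508.19707.

Myerson, R., 1982, Optimal coordination mechanisms in generalized principal--agent problems, \emph{Journal of Mathematical Economics} 10.

Ottaviani, M., and P. S{\o}rensen, 2006, Professional advice, \emph{Journal of Economic Theory} 126.

Prat, A., 2005, The wrong kind of transparency, \emph{American Economic Review} 95.

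Prendergast, C., and L. Stole, 1996, Impetuous youngsters and jaded old-timers: Acquiring a reputation for learning, \emph{Journal of Political Economy} 104.

Rappoport, D., 2022, Reputational delegation, working paper.

Rayo, L., and I. Segal, 2010, Optimal information disclosure, \emph{Journal of Political Economy} 118.

Scharfstein, D., and J. Stein, 1990, Herd behavior and investment, \emph{American Economic Review} 80.

Strack, P., and K. H. Yang, 2024, Privacy-preserving signals, \emph{Econometrica} 92.

Weitzner, G., 2024, Reputational algorithm aversion, arXiv:2402.15418.

Wolitzky, A., 2012, Career concerns and performance reporting in optimal incentive contracts, \emph{B.E. Journal of Theoretical Economics} 12.
\par\endgroup

\appendix
\section{Additional Proofs}

\begin{proof}[\normalfont\textbf{Proof of Lemma~\ref{l:score}}]
For $\gamma>0$, take the power score (Basu et al., 1998)
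\[
S_\gamma(t,\omega)=\frac{b_t(\omega)^\gamma-1}{\gamma}-\frac{1}{1+\gamma}\sum_{\omega'}b_t(\omega')^{1+\gamma}.
\]
It is bounded. A worker with belief $b$ who reports a type with belief $b'$ expects
\[
\sum_\omega\Bigl(\frac{b(\omega)b'(\omega)^\gamma}{\gamma}-\frac{b'(\omega)^{1+\gamma}}{1+\gamma}\Bigr)-\frac1\gamma .
\]
Each term is maximized at $b'(\omega)=b(\omega)$, so the score is truthful. Since $|b(b^\gamma-1)/\gamma|\le|b\log b|\le1$, bounded convergence gives, as $\gamma\to0$,
\[
\Pr(\omega)\,\E[S_\gamma\xi\mid\omega]=\E[\xi\,b_t(\omega)S_\gamma(t,\omega)]\to\E[\xi\,b_t(\omega)\log b_t(\omega)]-\E[\xi\,b_t(\omega)].
\]
The last term is zero because $\theta$ is independent of $\omega$, so the limit is positive by Assumption~\ref{a:reg}. Choose $\gamma$ small enough for all of the finitely many outcomes, and set $S=S_\gamma-\E[S_\gamma\mid\omega]$. The subtraction changes neither truthfulness nor the covariance with skill.
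\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Lemma~\ref{l:insure}}]
Let $S$ be the score of Lemma~\ref{l:score}. Then $\varepsilon_\omega S(t,\omega)$ is truthful under either timing. This is immediate under worker-first timing. Under algorithm-first timing, the worker's belief is proportional to $b_t(\omega)\Pr(a\mid\omega)$, and $\varepsilon_\omega\Pr(a\mid\omega)$ does not depend on $\omega$. Under worker-first timing, conditional independence implies that incentives depend only on the profile averaged over $a$ given $\omega$, and profiles below are averaged in this way.

Fix $\omega$, condition on it, and write $\varepsilon=\varepsilon_\omega\le1$. All implied constants depend only on $\eta$ and the distribution of $(t,\omega)$.

\medskip\noindent\emph{Step 1: grades that make the rule almost neutral.} Call a type \emph{rare} if $k(t,\omega)>\delta$. By \eqref{e:insure} and Markov's inequality, rare types have probability at most $\delta\varepsilon$. Call a signal $a$ \emph{unusual} if $\Pr(\text{override}\mid a,\omega)>\delta\varepsilon$. Unusual signals also have probability at most $\delta\varepsilon$. Under worker-first timing this is Markov's inequality, and under algorithm-first timing the fixed signal is not unusual.

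For a rare type define the target wage
\[
\nu(t)=\frac{p-r}{1-k}.
\]
By \eqref{e:insure}, $p-r\ge\eta$ and $(1-k)-(p-r)\ge\eta$, so $\nu\in[\eta,1-\eta]$.

Fix a signal that is not unusual, and consider the workers who do not override. Among those who are not rare, form a low pool with $\theta\le\eta/2$ and a high pool with $\theta\ge1-\eta/2$. Both endpoints are in the support of $\theta$, and $\theta$ is independent of $(a,\omega)$. So for small $\delta$ each pool has probability bounded away from zero.

Give each rare type $t$ who does not override the grade ``$t$''. Give the same grade to members of one pool, drawn uniformly at random. Use the low pool if $\theta(t)\ge\nu(t)$ and the high pool otherwise. If that pool has mean skill $\bar\theta$, add mass
\[
\frac{\theta(t)-\nu(t)}{\nu(t)-\bar\theta}\in[0,2/\eta]
\]
per unit mass of type $t$. The grade then earns exactly $\nu(t)$. The total mass drawn is at most $2\delta\varepsilon/\eta$, so each pool member is drawn with probability $O(\delta\varepsilon)$, which is feasible for small $\delta$.

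All other workers who do not override receive a blank grade. They have probability $1-O(\delta\varepsilon)$, so their wage is $p+O(\delta\varepsilon)$. After an unusual signal, everyone who does not override receives a blank grade. Wages after overrides are unchanged.

Let $p+f$ be the resulting profile, so that $\E f=0$. A rare type expects $r+(1-k)\nu+O(\delta\varepsilon)=p+O(\delta\varepsilon)$. Any other type has $|f|\le k+O(\delta\varepsilon)$ with $k\le\delta$. Hence
\[
\sup|f|=O(\delta),\qquad \E|f|=O(\delta\varepsilon),\qquad \E f^2=O(\delta^2\varepsilon).
\]

\medskip\noindent\emph{Step 2: exact incentive compatibility.} Put
\[
g=\frac{1-\eta}{\eta}\bigl(\sqrt\delta\,\varepsilon S-f\bigr).
\]
Then $\E g=0$, $\sup|g|=O(\sqrt\delta)$ and $\E g^2=O(\delta\varepsilon)$. By Lemma~\ref{l:score}, $\E[g\xi]\ge c\sqrt\delta\,\varepsilon-O(\delta\varepsilon)$ for a constant $c>0$. So \eqref{e:feas} holds for every $\omega$ once $\delta$ is small enough, whatever the value of $\varepsilon$.

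After the report, the firm holds a public lottery. With probability $1-\eta$ it uses the given rule and the grades of Step 1. With probability $\eta$ it follows the algorithm and grades with profile $p+g$, as Proposition~\ref{p:grades}(ii) permits. The overall profile is
\[
p+(1-\eta)f+\eta g=p+(1-\eta)\sqrt\delta\,\varepsilon_\omega S(t,\omega),
\]
which is truthful.
\end{proof}

\end{document}
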